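\documentclass[pre,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Stability threshold of the entropic cavity solution of vertex cover on
random regular graphs, and the number of minimum covers for degree $K\geq 20$}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The zero-temperature one-step replica-symmetry-broken (1RSB) solution of the
vertex-cover problem has an energetic form and an entropic form. Simulations by
Zhang, Zeng and Zhou indicated that the two can lose type-II stability at
different points. For random regular graphs of degree $K$ on $N$ vertices we
prove that (1) for every $K\geq3$ the entropic 1RSB equation has a solution with
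finite fields exactly when bugs do not proliferate in the energetic solution, so
that the two thresholds coincide, and (2) for every $K\geq20$ the number of
minimum vertex covers is $\exp(Ns_K+o(N))$ with high probability, where $s_K>0$
is the entropy of the entropic solution. The proof of (2) takes as input the 1RSB
formula for the size of a minimum cover, which is due to Ding, Sly and Sun for
large $K$ and to a recent preprint for all $K\geq 20$.
\end{abstract}

\maketitle

\section{Introduction}

A vertex cover of a graph is a set of vertices that meets every edge. A sparse
random graph has exponentially many covers of minimum size, so one would like to
know both its ground-state energy and its ground-state entropy. The cavity method
predicts the energy through the energetic one-step replica-symmetry-broken (1RSB)
solution, which involves only integer fields \cite{Z03,WZ06}. To predict the
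entropy one must also keep the corrections of order $T$ to these fields, where
$T$ is the temperature. This gives the entropic 1RSB solution \cite{ZZ09,ZZZ09}.

Zhang, Zeng and Zhou \cite{ZZZ09} compared the type-II stability of the two
solutions on random $K$-regular graphs. They tested the energetic solution by bug
proliferation \cite{MPR04,RBMM04}. They called the entropic solution unstable
when its real-valued fields diverge under iteration. In their population dynamics
the two thresholds were close at $K=20$ and distinct at $K=5$. This suggests that
entropy sharpens the stability analysis, and that the 1RSB energy might be exact
at a degree where the 1RSB entropy is not.

Much has since been proved about the energy. Barbier, Krzakala, Zdeborov\'a and
Zhang \cite{BKZZ13} found numerically that the energetic solution at zero
complexity is stable exactly for $K\geq20$, and conjectured that it is then
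exact. It gives a valid bound for every $K$ \cite{LO18}, and this bound is not
tight for $3\leq K\leq19$ \cite{H23}. Exactness was proved for large $K$ by Ding,
Sly and Sun \cite{DSS16}, and for all $K\geq20$ in the preprint \cite{IR26}.
These theorems give the size of a minimum cover. We are not aware of a published
rigorous formula for the exponential growth rate of the number of such covers.

We show that the entropic criterion cannot improve on the energetic one. For
every $K\geq3$, the fields diverge exactly when bugs proliferate
(Theorem~\ref{th:threshold}). The gap seen at $K=5$ is therefore not a property
of the distributional equation. We then show that for every $K\geq20$ the
entropic solution gives the true ground-state entropy (Theorem~\ref{th:entropy}).
By \cite{H23}, these are all the degrees $K\geq3$ at which the 1RSB energy is
exact.

Both results come from viewing the unfrozen part of a ground state as a 2-SAT
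formula. For uniformly random 2-SAT, the entropy predicted by Monasson and
Zecchina \cite{MZ96} was established by Achlioptas et al.\ \cite{A21} through
uniqueness of the Gibbs measure on a Poisson tree. Here the cavity fields lack
the sign symmetry of the Poisson case, and we use an exact identity between means
in its place. In addition, our formula is selected by an optimization, so its
local structure has to be identified. For this we use the coarsening procedure
and frozen configurations of \cite{DSS16} and the interpolation method
\cite{FL03,S16,LO18}. A related Markov property, for a marking that records the
exchanges available in an asymptotically optimal configuration, appears in
\cite[Theorem 4.1]{IR26}. We do not use it.

Section~\ref{sec:def} fixes notation. Section~\ref{sec:stab} determines the
stability threshold, and Sec.~\ref{sec:entropy} computes the entropy.
Section~\ref{sec:concl} lists what remains open. The two appendices contain an
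interpolation bound and the location of the point of zero complexity.

\section{Definitions}
\label{sec:def}

Fix $K\geq3$ and put $d=K-1$. Let $G$ be a uniformly random simple $K$-regular
graph on $N$ vertices, with $KN$ even. ``With high probability'' (w.h.p.) refers
to $N\to\infty$. We estimate probabilities in the configuration model, where $KN$
half-edges are paired uniformly. That model is simple with probability bounded
away from zero, so events that hold w.h.p.\ in it also hold w.h.p.\ for $G$
\cite{W99}.

The uncovered vertices of a vertex cover form an independent set, and we call
them \emph{occupied}. The largest size of an independent set is $\alpha(G)$, so
the ground-state energy is $N-\alpha(G)$. Let $\N_\varepsilon$ be the number of
independent sets of size at least $\alpha(G)-\varepsilon N$. Thus $\N_0$ is the
number of minimum vertex covers.

A \emph{paired graph} is a graph $H$ of maximum degree at most $K$ with a
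distinguished perfect matching. The matching edges are called \emph{pairs}, the
partner of $u$ is $\bar u$, and all other edges are \emph{constraints}. A
\emph{solution} is an independent set containing one vertex of each pair. The
number of solutions is $\Omega(H)$. Distances between pairs are measured in the
graph obtained by contracting each pair.

The random paired tree $\T_\theta$ is grown as follows. Each vertex of the root
pair has $d$ \emph{slots}, and every slot is independently filled with
probability $\theta$. A filled slot is a constraint leading to a vertex $u$ of a
new pair. The vertex $u$ has $d-1$ further slots, called \emph{near}, and
$\bar u$ has $d$ slots, called \emph{far}. A sequence of finite paired graphs
\emph{converges locally} to $\T_\theta$ if, for each $R$, the depth-$R$
neighborhood of a uniformly chosen pair converges in law to that of the root.

We write $\psi(x)=\log(1+e^x)$, so that $\psi(x)-\psi(-x)=x$.

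\section{Stability of the entropic 1RSB solution}
\label{sec:stab}

\subsection{The energetic and entropic equations}

A zero-temperature cavity field has the form $m+Tr$, with
$m\in\{-1,0,\dots,d-1\}$ and $r\in\mathbb{R}$. From $d$ incoming fields one forms
\begin{equation}
\label{eq:mr}
m=-1+\#\{i:m_i=-1\},\qquad
r=\sum_{i:\,m_i=0}\psi(-r_i)-\sum_{i:\,m_i=-1}r_i .
\end{equation}
Fix the reweighting parameter $y>0$. Given a probability law $Q$, draw the
$(m_i,r_i)$ independently from $Q$. Reweight the law of $(m,r)$ by $e^{-y}$ on
the event $m\geq0$, normalize, and call the result $\F(Q)$. The entropic 1RSB
equation of \cite[Sec.~IV C]{ZZZ09} on regular graphs is $Q=\F(Q)$.

The law of $m$ satisfies a closed equation, which is the energetic one. With
$q=Q(m=-1)$ and $t=q/(1-q)$ it reads
\begin{equation}
\label{eq:sp}
e^y=t\,[(1+t)^d-1].
\end{equation}
It has one solution $t>0$, which increases with $y$. Define
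\begin{equation}
\label{eq:theta}
\theta=Q(m=0\mid m\geq0)=\frac{d\,t}{(1+t)^d-1},\qquad
\mu=d\,\theta=d^2t^2e^{-y}.
\end{equation}
The bug matrix of \cite[Appendix B]{ZZZ09} has zero diagonal and off-diagonal
entries $t$ and $te^{-y}$. Two generations thus multiply the number of bugs by
$\mu$; see also \cite[Eq.~(19)]{BKZZ13}. Since $\theta$ decreases strictly in
$t$, bugs proliferate exactly when $y<y_{II}$, where
\begin{equation}
\label{eq:yII}
y_{II}=2\log(d\,t_{II}),\qquad (1+t_{II})^d=1+d^2t_{II},\quad t_{II}>0 .
\end{equation}
We have $d\,t_{II}>1$ because $(1+1/d)^d<1+d$. For example, $y_{II}\approx2.884$
at $K=5$ and $y_{II}\approx3.302$ at $K=20$.

\begin{theorem}
\label{th:threshold}
Let $K\geq3$ and $y>0$. Let $Q_0$ be any law whose $m$-marginal is the energetic
solution, and put $Q_{l+1}=\F(Q_l)$.
\begin{enumerate}
\item[(a)] If $y>y_{II}$, then $\F$ has exactly one fixed point, and $Q_l$
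converges weakly to it.
\item[(b)] If $y=y_{II}$, then $\F$ has a fixed point and $(Q_l)$ is tight.
\item[(c)] If $y<y_{II}$, then $(Q_l)$ is not tight. In particular, $\F$ has no
fixed point.
\end{enumerate}
\end{theorem}

\subsection{Reduction to a single field}

Let $X^{(l)}$ have the law of $\mathbf 1\{m=0\}\psi(-r)$ under
$Q_l(\,\cdot\mid m\geq0)$. Let $S^{(l)}_j$ be a sum of $j$ independent copies of
it. The reweighting depends only on the outgoing $m$, so it disappears when we
condition on $m$. Under $Q_{l+1}(\,\cdot\mid m=-1)$ the field $r$ is therefore
distributed as $S_d^{(l)}$. It follows that under $Q_{l+2}(\,\cdot\mid m=j)$,
\begin{equation}
\label{eq:rgivenm}
r\overset{\rm law}{=}S^{(l+1)}_{d-j-1}-S^{(l)}_{(j+1)d}.
\end{equation}
Here and below, different sums in one expression are independent. Taking $j=0$
gives
\begin{equation}
\label{eq:iter}
X^{(l+2)}\overset{\rm law}{=}\xi\,\psi\bigl(S_d^{(l)}-S_{d-1}^{(l+1)}\bigr),
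\end{equation}
where $\xi$ is an independent Bernoulli$(\theta)$ variable. By
Eq.~(\ref{eq:rgivenm}), fixed points of $\F$ correspond bijectively to laws on
$[0,\infty)$ satisfying
\begin{equation}
\label{eq:rde}
X\overset{\rm law}{=}\xi\,\psi(Y),\qquad Y=S_d-S'_{d-1},
\end{equation}
where $S_j$ and $S_j'$ are sums of $j$ independent copies of $X$.

This is also the cavity recursion for uniform solutions on a paired tree. Give an
empty slot the value $X=0$. Give a slot leading to $u$ the value
$X=-\log\Prob(u\text{ is unoccupied})$, computed in the subtree beyond the slot.
Then a filled slot satisfies
\begin{equation}
\label{eq:tree}
X=\psi\Bigl(\sum_{\rm far}X_i-\sum_{\rm near}X_i\Bigr).
\end{equation}

\subsection{The case $y\geq y_{II}$}

On $\T_\theta$ set $X^\pm_l=0$ for empty slots. For filled slots set $X_0^-=0$,
$X_0^+=\infty$ and
\[
X^\pm_{l+1}=\psi\Bigl(\sum_{\rm far}X^\pm_{l,i}-\sum_{\rm near}X^\mp_{l,i}\Bigr).
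\]
The values $X_l^-$ are finite, so this is well defined. By induction,
$X_l^-\leq X_{l+1}^-\leq X_{l+1}^+\leq X_l^+$. Moreover, any evaluation of
Eq.~(\ref{eq:tree}) from values at depth $l$ lies in $[X_l^-,X_l^+]$. Denote the
monotone limits by $X^\pm$.

Let $D$ count the filled slots reached from a given slot through far slots only,
including the slot itself if it is filled. These slots form a branching process
with mean offspring $d\theta$. Since $\psi(x)\leq x+\log2$ for $x\geq0$,
\begin{equation}
\label{eq:dom}
X_l^+\leq D\log2\qquad\text{whenever }l\geq D .
\end{equation}

\begin{lemma}
\label{lem:unique}
If $0<\theta<1/d$, then $X^+=X^-$ almost surely.
\end{lemma}

\begin{proof}
We have $\E D<\infty$, so $X^\pm$ are integrable. In law,
$X^\pm=\xi\psi(Y^\pm)$ with $Y^\pm=S_d^\pm-S_{d-1}^\mp$. Take $Y^+$, $Y^-$ and
$\xi$ independent, and put $p^\pm=1-e^{-\psi(Y^\pm)}$. Direct substitution gives
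\[
\psi\bigl(Y^\pm-\xi\psi(Y^\mp)\bigr)=\psi(Y^\pm)+\xi\log(1-p^+p^-).
\]
The argument on the left has the law of $\pm\Delta$, where $\Delta=S_d^+-S_d^-$.
The last term is integrable and is the same for both signs. Taking expectations
and subtracting, we get
\[
d\,(\E X^+-\E X^-)=\E\Delta=\E\psi(\Delta)-\E\psi(-\Delta)
=\frac{\E X^+-\E X^-}{\theta}.
\]
As $d\theta\neq1$, the two means agree. Since $X^-\leq X^+$, the variables agree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:threshold}(a,b)]
Unfolding Eq.~(\ref{eq:iter}) on the tree realizes $X^{(l)}$ between
$X^-_{\lfloor l/2\rfloor}$ and $X^+_{\lfloor l/2\rfloor}$. If $\mu<1$, their
common limit solves Eq.~(\ref{eq:rde}) and attracts every initial law. Together
with Eq.~(\ref{eq:rgivenm}), this proves (a).

If $\mu=1$, then $D$ is still finite almost surely, and Eq.~(\ref{eq:dom}) gives
tightness. The solutions of Eq.~(\ref{eq:rde}) for $\theta<1/d$ are all
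stochastically dominated by this critical $D\log2$. Any weak limit point of them
as $\theta\uparrow1/d$ solves the critical equation.
\end{proof}

\subsection{The case $y<y_{II}$}

A large field is passed on through far slots and multiplies at rate $\mu$. We
show that the smaller fields met along the way cannot stop it.

\begin{proof}[Proof of Theorem~\ref{th:threshold}(c)]
Suppose that $\mu>1$ and that $(Q_l)$ is tight. Then $(X^{(l)})$ is tight. Choose
$B>0$ so that
\[
\mu'=\mu\,\inf_l\Prob\bigl(S^{(l)}_{d-1}\leq B\bigr)^2>1 .
\]
Let $\hat S_l$ be independent variables with the laws of $S^{(l)}_{d-1}$
conditioned to be at most $B$. Put $c_l=\E\hat S_l$ and
$F_l(u)=\Prob(X^{(l)}>u)$.

Let $u\geq2B$. For each of the $d$ far inputs in Eq.~(\ref{eq:iter}), consider
the following event: the other far inputs sum to at most $B$, the near inputs sum
to at most $B$, and the argument of $\psi$ exceeds $u$. On this event the chosen
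input exceeds $B$, so the $d$ events are disjoint. Since $\psi(x)\geq x$,
\begin{equation}
\label{eq:tail}
F_{l+2}(u)\geq\mu'\,\E F_l(u-\hat S_l+\hat S_{l+1}),\qquad u\geq 2B.
\end{equation}
The integrals $J_l=\int_{2B}^UF_l$ thus satisfy $J_{l+2}\geq\mu'(J_l-B)$. They
are bounded by $U$, which forces $J_l\leq C:=\mu'B/(\mu'-1)$ for all $l$ and $U$.
Hence the convex functions $M_l(u)=\int_u^\infty F_l$ are at most $C$ for
$u\geq2B$. Integrating Eq.~(\ref{eq:tail}) and using Jensen's inequality gives
\begin{equation}
\label{eq:jensen}
M_{l+2}(u)\geq\mu'M_l(u-c_l+c_{l+1}),\qquad u\geq2B .
\end{equation}

A chain of $j$ pairs joined through far slots, with all other slots empty,
produces the field $\log(j+1)$. Its probability is positive and independent of
$l$. So there are $c>0$ and $l_0$ such that $M_l(3B+1)\geq c$ for $l\geq l_0$.
Fix $k$ with $(\mu')^kc>C$, and put $W_l=\sum_{i<l}(-1)^ic_i$.

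Starting at time $l\geq l_0$, apply Eq.~(\ref{eq:jensen}) at the successive
levels
\[
3B+1+(-1)^l(W_{l+2j}-W_l),\qquad j=1,\dots,k.
\]
If all these levels were at least $2B$, we would obtain $C\geq(\mu')^kc$. So
$(-1)^l(W_{l+2j}-W_l)<-B-1$ for some $j\leq k$. Use this at $l$ and at $l+1$, and
note that the steps of $W$ have size at most $B$. Within $2k+1$ steps after any
$l\geq l_0$, the sequence then goes both above $W_l+1$ and below $W_l-1$.

It follows that $W$ is unbounded. It also follows that on every interval
$[l_0,l]$ its maximum and minimum are attained in the last $2k+1$ steps. They
then differ by at most $(2k+1)B$, a contradiction.
\end{proof}

\section{The ground-state entropy for $K\geq20$}
\label{sec:entropy}

\subsection{The solution at zero complexity}

Put $\kappa=1-e^{-y}$. For $q\in[0,1]$ define
\[
Z_v=1+(e^y-1)(1-q)^K,\qquad Z_e=1-\kappa q^2,\qquad
\Phi(y,q)=\log Z_v-\frac K2\log Z_e .
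\]
Write $\omega=(1-q)^d$. Then $\partial_q\Phi=K\kappa(q/Z_e-e^y\omega/Z_v)$, which
has the sign of $q(1-\omega)-e^y\omega(1-q)$. So $\Phi(y,\cdot)$ is minimized at
the solution of Eq.~(\ref{eq:sp}). Call the minimum $\phi(y)$, and at the
minimizer set
\begin{equation}
\label{eq:ab}
a(y)=\frac{e^y(1-q)^K}{Z_v}=\frac{q(1-q)}{Z_e},\qquad
b(y)=\frac{Kq\omega}{2Z_v}=\frac{Kq^2e^{-y}}{2Z_e}.
\end{equation}
These are the predicted densities of frozen occupied vertices and of unfrozen
pairs. The occupied density and the complexity are
\[
\rho(y)=\phi'(y)=a(y)+b(y),\qquad \Sigma(y)=\phi(y)-y\rho(y).
\]

\begin{lemma}
\label{lem:ystar}
Let $K\geq20$. Then $\Sigma$ has exactly one zero $y^*$ in $(0,\infty)$, and
$y^*>y_{II}$. The function $\rho$ increases strictly on $[y^*,\infty)$, and
$\rho(y^*)=\min_{y>0,\,q}\Phi(y,q)/y$.
\end{lemma}

The proof is in Appendix~\ref{app:ystar}. A star will denote a value at $y^*$. At
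$K=20$ the margin is small, with $y^*\approx3.316$ and $\mu^*\approx0.991$. The
result on the energy that we use is \cite[Theorem 1.1]{IR26}: \emph{for every
$K\geq20$ the limiting independence ratio equals its 1RSB value, that is,}
\begin{equation}
\label{eq:input}
\alpha(G)/N\longrightarrow\rho^*\quad\text{in probability.}
\end{equation}
For sufficiently large $K$ this was proved in \cite{DSS16}.

For $0<\theta<1/d$ take the solution of Eq.~(\ref{eq:rde}). Let $p,p'$ be
independent copies of $e^Y/(1+e^Y)$, and define
\begin{equation}
\label{eq:h}
h_v(\theta)=\E\log\bigl(e^{-S_d}+e^{-S_d'}\bigr),\quad
h_e(\theta)=\E\log(1-pp'),\quad
h(\theta)=h_v(\theta)-d\,\theta\,h_e(\theta).
\end{equation}
These functions are continuous. To see this, couple the trees for different
$\theta$ by uniform marks on the slots. Each $X_l^\pm$ is then almost surely
constant near a given $\theta$, and Lemma~\ref{lem:unique} and
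Eq.~(\ref{eq:dom}) allow dominated convergence.

The product $b\,h(\theta)$ is the Bethe entropy of the entropic solution. Indeed,
call a field with $m=-1$ a warning. Vertices with no warning or one warning have
densities $a$ and $2b$, and contribute $-S_K$ and $\psi(S_d-S_d')$. Other
vertices contribute zero. Edges with one or two warnings have densities $Ka$ and
$b$ per vertex, and contribute $-X$ and $\log(e^{S_d}+e^{S_d'})$. Edges with
$m=0$ in both directions have density $bd\theta$ and contribute $\log(1-pp')$.
The mean vertex terms minus the mean edge terms equal $b\,h(\theta)$.

\begin{theorem}
\label{th:entropy}
Let $K\geq20$ and $s_K=b^*h(\theta^*)$. Then $s_K>0$, and for every $\eta>0$
there is $\varepsilon>0$ such that w.h.p.
\[
e^{(s_K-\eta)N}\leq\N_0\leq\N_\varepsilon\leq e^{(s_K+\eta)N}.
\]
In particular, $N^{-1}\log\N_0\to s_K$ in probability.
\end{theorem}

\subsection{Counting the solutions of a paired graph}

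\begin{lemma}
\label{lem:count}
Let $0<\theta<1/d$. Let $H_k$ be paired graphs with $V_k$ pairs, each having at
least one solution, that converge locally to $\T_\theta$. Then
$V_k^{-1}\log\Omega(H_k)\to h(\theta)$.
\end{lemma}

\begin{proof}
\emph{Forced sets.} For a vertex $u$, let $C(u)$ be the smallest set that
contains $u$ and, with each vertex $v$, contains $\bar w$ for every constraint
$vw$. Every solution containing $u$ contains $C(u)$. Reversing a chain of such
implications shows that $v\in C(u)$ implies $\bar u\in C(\bar v)$.

Fix a solution $\sigma$ of $H$ and a set $P$ of pairs. Let $C\subseteq\sigma$ be
the union of the sets $C(u)$ over the vertices $u$ of $\sigma$ in these pairs.
Obtain $H'$ by deleting some pairs of $P$ and some constraints that touch $P$.
Given a solution of $H'$, replace it by $\sigma$ on all pairs that meet $C$.

The result is a solution of $H$. Indeed, no vertex of $C$ has an occupied
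neighbor, and every constraint between two unchanged pairs belongs to $H'$. This
map is at most $2^{|C|}$-to-one. So is the restriction map from solutions of $H$
to solutions of $H'$. Hence
\begin{equation}
\label{eq:lip}
|\log\Omega(H)-\log\Omega(H')|\leq|C|\log2 .
\end{equation}

\emph{Removing large forced sets.} Call a pair $L$-heavy if one of its vertices
has $|C(u)|>L$. This depends on a bounded neighborhood. So the fraction
$\pi_k(L)$ of $L$-heavy pairs tends to the corresponding probability $\pi(L)$ in
$\T_\theta$. Since $d\theta<1$, we have $\sum_L\pi(L)<\infty$. Choose
$L_k\to\infty$ so slowly that $\sum_{L\leq L_k}|\pi_k(L)-\pi(L)|\to0$.

Let $P$ be the set of $L_k$-heavy pairs, so that $|P|=o(V_k)$. Delete all
constraints touching $P$. By the reversal property, a pair that meets $C$ is
either $L$-heavy or within distance $L$ of $P$. For every fixed $L$ this gives
\[
|C|\leq\pi_k(L)V_k+(2K)^{L+1}|P| .
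\]
Thus $|C|=o(V_k)$. The deletion changes $\log\Omega$ by $o(V_k)$ and preserves
the local limit. Afterwards no pair is $L_k$-heavy, and no forced set has grown.
We may therefore assume that $|C(u)|$, for a uniform vertex $u$ of $H_k$, is
uniformly integrable.

\emph{Dilution.} We now add constraints gradually, as in \cite{MS07}. Keep each
pair with probability $s$ and each constraint with probability $s'$,
independently. A constraint also disappears if one of its pairs does. Let
$f_k(s,s')$ be the mean of $V_k^{-1}\log\Omega$ for the resulting graph. Its
partial derivatives are $V_k^{-1}$ times the sums of the mean increments caused
by inserting one pair or one constraint. By Eq.~(\ref{eq:lip}) these increments
are uniformly integrable, uniformly in $s$ and $s'$.

The surroundings of the inserted element converge to independent trees with
parameter $\theta ss'$. Before the insertion, condition a uniform solution on all
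pairs beyond depth $l$. The cavity fields then obey Eq.~(\ref{eq:tree}) and lie
between $X_l^-$ and $X_l^+$. The form $\infty-\infty$ does not occur, since the
boundary condition extends to a solution.

The ratio of the counts after and before the insertion is an average over
boundary conditions. The quantity averaged is $e^{-S_d}+e^{-S_d'}$ for a pair and
$1-pp'$ for a constraint. By Lemma~\ref{lem:unique}, letting first $k$ and then
$l$ tend to infinity,
\[
\partial_sf_k\to h_v(\theta ss'),\qquad
\partial_{s'}f_k\to s^2d\,\theta\,h_e(\theta ss'),
\]
and the convergence is bounded. We have $f_k(0,1)=0$ and $f_k(s,0)=s\log2$.
Integrating from each of these gives
\[
\lim_kf_k(s,1)=\int_0^sh_v(\theta u)\,{\rm d}u
=s\Bigl[\log2+d\int_0^{\theta s}h_e(u)\,{\rm d}u\Bigr].
\]
Differentiate the second equality from the left at $s=1$. This yields
$h_v(\theta)=\lim_kf_k(1,1)+d\,\theta\,h_e(\theta)$.
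\end{proof}

\subsection{From vertex covers to frozen patterns}

A \emph{$\delta$-pattern} in $G$ consists of a vertex set $A$ and a matching $M$
disjoint from $A$, subject to two conditions. Write $O$ for the set of remaining
vertices.
\begin{enumerate}
\item[(i)] Every edge at $A$ has its other end in $O$.
\item[(ii)] All but at most $\delta N$ vertices of $O$ have at least two edges to
$A$.
\end{enumerate}
Its densities are $a=|A|/N$ and $b=|M|/N$. The vertices of $M$ induce a paired
graph $H$. The \emph{members} of the pattern are the unions of $A$ with a
solution of $H$. They are independent sets of size $(a+b)N$.

We need a lower bound on $a$ for the patterns that come from nearly minimum
covers. It will follow from the next estimate, proved in
Appendix~\ref{app:interp}.

\begin{lemma}
\label{lem:interp}
Let $y>0$ and $q,\gamma\in[0,1]$. Let $\Gamma$ contain each vertex independently
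with probability $\gamma$. In the configuration model, with loops ignored,
\[
\frac1N\log\E\,e^{y\alpha(G-\Gamma)}\leq
\Phi(y,q)+\log\bigl[1-\gamma(1-1/Z_v)\bigr]+o(1).
\]
\end{lemma}

\begin{lemma}
\label{lem:pattern}
Let $K\geq20$ and $\delta>0$. There is $\varepsilon>0$ such that w.h.p.\ every
independent set $I$ with $|I|\geq\alpha(G)-\varepsilon N$ is a member of a
$\delta$-pattern satisfying
\begin{equation}
\label{eq:region}
|a+b-\rho^*|\leq\delta,\qquad a\geq a^*-\delta .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Construction.} Start with $U_0=\emptyset$. Given $U_l\subseteq I$, consider
each $u\in I\setminus U_l$ that is the only neighbor in $I\setminus U_l$ of some
vertex outside $I$. Choose one such vertex as the partner $\bar u$. Adding all
these $u$ to $U_l$ gives $U_{l+1}$. The partners are distinct, because a partner
has just one neighbor in $I\setminus U_l$ when it is chosen and none afterwards.

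Let $L_0=\lceil2K/\delta\rceil$. Some $L<L_0$ has
$|U_{L+1}\setminus U_L|\leq N/L_0$. Put $A=I\setminus U_L$ and
$M=\{u\bar u:u\in U_L\}$. Condition (i) holds, and $I$ is a member. By
Eq.~(\ref{eq:input}), $|a+b-\rho^*|\leq\varepsilon+o(1)$.

\emph{Exchanges.} Let $R=2L_0+2$. Call a vertex good if its ball of radius $R$
induces a tree. W.h.p.\ all but $o(N)$ vertices are good. For $u\in U_L$, let
$D(u)\subseteq U_L$ be the smallest set that contains $u$ and, with each $v$,
contains all neighbors of $\bar v$ in $I$. Those neighbors other than $v$ entered
at earlier stages than $v$. So $D(u)$ and its partners lie within distance $2L$
of $u$.

If $u$ is good, replacing $D(u)$ by its partners gives an independent set of the
same size that avoids $u$. Indeed, the vertices involved are connected by edges
with one end in $I$, so an edge between two partners would close a cycle.

Similarly, let $x\in O$ be good and have no neighbor in $A$. Replace the union of
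the sets $D(u)$, over the neighbors $u\in I$ of $x$, by its partners, and add
$x$. This gives an independent set with one more vertex. Operations of either
kind can be performed together when their centers are more than $2R$ apart.

It follows that at most $K^{2R+1}\varepsilon N+o(N)$ vertices of $O$ have no
neighbor in $A$. If a vertex of $O$ has exactly one, that neighbor lies in
$U_{L+1}\setminus U_L$. There are at most $KN/L_0\leq\delta N/2$ such vertices.
So (ii) holds when $\varepsilon$ is small.

\emph{The bound on $a$.} Take $y=y^*$, and take $\Gamma$ as in
Lemma~\ref{lem:interp} with a fixed $\gamma\leq1/2$. Let $\Gamma'$ consist of the
vertices of $\Gamma$ that lie within distance $2R$ of another one. Perform the
exchange at every good vertex of $U_L\cap(\Gamma\setminus\Gamma')$. Then discard
all occupied vertices that lie in $\Gamma$. This shows that
\[
\alpha(G-\Gamma)\geq|I|-|\Gamma\cap A|-|\Gamma'|-o(N).
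\]
Tilting the law of $\Gamma$ by $e^{-y|\Gamma\cap A|}$ gives a product measure
with inclusion probabilities at most $\gamma$. Jensen's inequality under that
measure yields
\[
\frac1N\log\E_\Gamma e^{y\alpha(G-\Gamma)}\geq
y(\rho^*-\varepsilon)+a\log(1-\kappa\gamma)-yK^{2R+1}\gamma^2-o(1).
\]
The left side does not depend on $I$. We have $\Phi(y^*,q^*)=y^*\rho^*$ and
$1-1/Z_v=\kappa a^*$. By Lemma~\ref{lem:interp} and Markov's inequality, the left
side is w.h.p.\ at most $y\rho^*-\kappa\gamma a^*+o(1)$. Therefore,
simultaneously for all $I$,
\[
\kappa\gamma(a^*-a)\leq y\varepsilon+(1+yK^{2R+1})\gamma^2+o(1).
\]
Choose $\gamma$ small, and then $\varepsilon$ small.
\end{proof}

\subsection{The first moment of the number of patterns}

For densities $(a,b)$ put
\[
z=1-a-2b,\qquad w=1-2a-\frac{2b}K,\qquad
\tilde\theta=\frac{2b\,d}{Kw},\qquad g(t)=(1+t)^K-1-Kt .
\]
There are $KwN$ half-edges on edges that neither meet $A$ nor belong to $M$. A
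fraction $\tilde\theta$ of them lie at matched vertices.

The quantity $tg'(t)/g(t)$ is the mean of a binomial variable conditioned to be
at least $2$, and it increases strictly from $2$ to $K$. When $2<Ka/z<K$, define
$t=t(a,b)$ by $tg'(t)/g(t)=Ka/z$, and let $\theta=d\,t/[(1+t)^d-1]$.

At the point $(a(y),b(y))$, this $t$ is the solution of Eq.~(\ref{eq:sp}), and
$\tilde\theta=\theta$. This follows from Eq.~(\ref{eq:ab}), which gives
\begin{equation}
\label{eq:prop}
(a,2b,z)=\frac{(e^y,Kt,g(t))}{Z_v(1+t)^K},\qquad
\Bigl(a,\frac{2b}K,w\Bigr)=\frac{(t,t^2e^{-y},1)}{Z_e(1+t)^2}.
\end{equation}
Consider the segment
\[
\mathcal S=\{(\rho^*-b,b):0\leq b\leq b^*\}.
\]
On it $z-a=1-2\rho^*$ is a positive constant. So $Ka/z$ stays below $K$ and
increases as $b$ decreases. Thus $t$ is defined and continuous near $\mathcal S$,
and $t>t^*$ on $\mathcal S$ when $b<b^*$.

To count patterns, first choose the three vertex classes. Next choose the
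matching half-edge at each matched vertex. Finally choose the $KaN$ half-edges of
$O$ that lead to $A$. The last choice can be made in at most
\[
t^{-KaN}g(t)^{zN}\sum_{j\leq\delta N}\binom Nj\Bigl(\frac{1+Kt}{g(t)}\Bigr)^j
\]
ways. The random pairing respects these choices with probability
\[
\frac{(KaN)!\,(2bN-1)!!\,(KwN-1)!!}{(KN-1)!!}.
\]
By Stirling's formula, the expected number of $\delta$-patterns with densities
$(a,b)$ is at most $\exp\{N[\Psi(a,b)+\zeta(\delta)+o(1)]\}$, uniformly near
$\mathcal S$. Here $\zeta(\delta)\to0$ as $\delta\to0$, and
\begin{equation}
\label{eq:Psi}
\Psi(a,b)=d\,a\log a-b\log\frac{2b}K-z\log z+\frac K2w\log w
+z\log g(t)-Ka\log t .
\end{equation}
Substituting Eq.~(\ref{eq:prop}) gives $\Psi(a(y),b(y))=\Sigma(y)$.

\begin{lemma}
\label{lem:Psi}
For $K\geq20$, the function $\Psi$ is zero at $(a^*,b^*)$ and negative on the
rest of $\mathcal S$.
\end{lemma}

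\begin{proof}
Since $g(t)=(1+t)[(1+t)^d-1]-d\,t$, the definition of $t$ says that
$z/a=1+(1-\theta)/t$. Write $\rho=a+b$. We then have
\begin{equation}
\label{eq:ident}
\frac{a(1-\theta)}t=1-2\rho=w(1-\tilde\theta),\qquad
\frac{\rho}{1-2\rho}=\frac t{1-\theta}
+\frac K{2d}\,\frac{\tilde\theta}{1-\tilde\theta}.
\end{equation}
Take a point of $\mathcal S$ with $0<b<b^*$. Its value $t>t^*$ solves
Eq.~(\ref{eq:sp}) for some $y>y^*$, and $\rho(y)>\rho^*$ by
Lemma~\ref{lem:ystar}. Compare the last identity at our point and at
$(a(y),b(y))$, which has the same $t$ and has $\tilde\theta=\theta$. At our point
this gives
\[
\tilde\theta<\theta<\theta^*<1/d .
\]

Expression (\ref{eq:Psi}) is stationary in $t$. We differentiate it along
$\mathcal S$, and use $z/g(t)=a\theta/(d\,t^2)$ together with
Eq.~(\ref{eq:ident}):
\begin{equation}
\label{eq:dPsi}
\frac{{\rm d}}{{\rm d}b}\Psi(\rho^*-b,b)
=d\log\frac{tw}a+\log\frac{Ktz}{2b\,g(t)}
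=\log\frac{\theta(1-\theta)^{d-1}}{\tilde\theta(1-\tilde\theta)^{d-1}} .
\end{equation}
The function $x(1-x)^{d-1}$ increases on $[0,1/d]$, which is the range in which
bugs do not proliferate. So the derivative is positive. Finally,
$\Psi(a^*,b^*)=\Sigma(y^*)=0$.
\end{proof}

\subsection{The number of minimum vertex covers}

\begin{proof}[Proof of Theorem~\ref{th:entropy}]
By Lemma~\ref{lem:ystar}, $\theta^*<1/d$. Lemma~\ref{lem:count} therefore gives
$R$ and $\delta_1>0$ with the following property. Call a paired graph
\emph{typical} if its empirical law of depth-$R$ neighborhoods is within total
variation distance $\delta_1$ of that of $\T_{\theta^*}$. Then every typical
paired graph with $V$ pairs and at least one solution satisfies
\[
|V^{-1}\log\Omega-h(\theta^*)|\leq\eta/4 .
\]

Condition on the pairing respecting one of the choices counted above. The
remaining $KwN$ half-edges are then paired uniformly. So the mean empirical law
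of $H$ approaches that of $\T_{\tilde\theta}$. Switching two edges changes the
depth-$R$ neighborhoods of a bounded number of pairs, and Azuma's inequality for
pairings \cite{W99} applies. Hence there are $c>0$ and an open neighborhood
$\mathcal U$ of $(a^*,b^*)$ such that, for densities in $\mathcal U$ and large
$N$, the conditional probability that $H$ is not typical is at most $e^{-cN}$.

Put $c'=\min(c,\eta/2)/3$. Shrink $\mathcal U$ so that $\Psi\leq c'$ and
$|b-b^*|\leq\eta/4$ on it. As $\delta\to0$, the compact region (\ref{eq:region}),
with $b\geq0$, shrinks to $\mathcal S$. By Lemma~\ref{lem:Psi} and continuity, we
can fix $\delta$ such that $\zeta(\delta)\leq c'$ and $\Psi+\zeta(\delta)<0$ on
the part of this region outside $\mathcal U$.

There are $O(N^2)$ possible densities. Markov's inequality now shows that w.h.p.\
all $\delta$-patterns satisfying (\ref{eq:region}) have densities in $\mathcal U$
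and typical paired graphs. It also shows that w.h.p.\ there are at most
$e^{\eta N/2}$ of them. Since $0\leq h\leq\log 2$ by Lemma~\ref{lem:count}, each
such pattern that has a member has between $e^{(s_K-\eta/2)N}$ and
$e^{(s_K+\eta/2)N}$ members.

Take $\varepsilon$ from Lemma~\ref{lem:pattern}. Every set counted by
$\N_\varepsilon$ is a member of one of these patterns, which gives the upper
bound. All members of the pattern of a maximum independent set are themselves
maximum, which gives the lower bound. Finally, each isolated pair doubles
$\Omega$, so $h(\theta^*)\geq(1-\theta^*)^{2d}\log2>0$.
\end{proof}

\section{Conclusion}
\label{sec:concl}

On random regular graphs, the divergence criterion of \cite{ZZZ09} and bug
proliferation define the same threshold, Eq.~(\ref{eq:yII}), in every degree
$K\geq3$. For $K\geq20$ the point of zero complexity lies on the stable side.
Combined with the energy formula (\ref{eq:input}), this shows that the unique
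entropic solution there gives the growth rate of the number of minimum covers.
For $3\leq K\leq19$ the numerical evaluation in \cite{BKZZ13} places that point
on the other side, where by Theorem~\ref{th:threshold} no entropic solution
exists.

Theorem~\ref{th:entropy} also limits what further replica symmetry breaking can
contribute near $T=0$ when $K\geq20$. The partition function of vertex covers,
multiplied by $e^{(N-\alpha(G))/T}$, lies between $\N_0$ and
$\N_\varepsilon+2^Ne^{-\varepsilon N/T}$. Letting $N\to\infty$ and then $T\to0$,
the free energy density is
\[
1-\rho^*-Ts_K+o(T).
\]
We have not proved that the 1RSB solution is stable or exact at a fixed positive
temperature. Nor have we settled uniqueness of the fixed point at $y=y_{II}$, or
the corresponding questions for Erd\H{o}s--R\'enyi graphs.

\appendix

\section{The interpolation bound}
\label{app:interp}

We prove Lemma~\ref{lem:interp} by applying the random-walk interpolation of
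\cite{S16,LO18} to an exponential moment. Among the $KN$ half-edges, choose
uniformly $k$ disjoint pairs to be edges and $l$ further half-edges to be stubs.
Each stub independently deletes its vertex with probability $q$. The vertices of
$\Gamma$ are deleted as well. Let $\Lambda(k,l)=\log\E e^{y\alpha}$ for the
remaining graph.

Let $u=KN-2k-l$ be the number of unused half-edges. Let $B$ be the fraction of
them whose vertices belong to every maximum independent set. Write $\bar B$ for
the mean of $B$ under the law tilted by $e^{y\alpha}$.

Deleting a vertex lowers $\alpha$ by one exactly when that vertex belongs to
every maximum independent set. Joining two distinct vertices does so exactly when
both have this property. With Jensen's inequality, this gives
\begin{align*}
\Lambda(k,l+1)-\Lambda(k,l)&=\log(1-\kappa q\bar B),\\
\Lambda(k+1,l)-\Lambda(k,l)&\leq\log(1-\kappa\bar B^2)+O(1/u).
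\end{align*}
Since $(1-\kappa\bar B^2)(1-\kappa q^2)\leq(1-\kappa q\bar B)^2$, we obtain
\begin{equation}
\label{eq:step}
\tfrac12\Lambda(k+1,l)+\tfrac12\Lambda(k,l)\leq
\Lambda(k,l+1)-\tfrac12\log Z_e+O(1/u).
\end{equation}

Start from $k=0$ and $l=KN-\lceil N^{2/3}\rceil$. At each step decrease $l$ by
one and, with probability $1/2$, increase $k$ by one. Then $u$ performs a simple
random walk. Stop when $l=0$, or earlier if $u<N^{2/3}/2$. By Kolmogorov's
inequality, early stopping has probability $o(1)$. Its effect is $o(N)$, because
$0\leq\Lambda\leq yN$.

Summing Eq.~(\ref{eq:step}), the mean final value of $\Lambda$ exceeds its
initial value by at most $-(KN/2)\log Z_e+o(N)$. The initial value is
\[
N\log[Z_v-\gamma(Z_v-1)]+o(N).
\]
At $l=0$, completing the pairing can only decrease $\alpha$. This proves the
lemma. \qed

\section{Location of the point of zero complexity}
\label{app:ystar}

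We prove Lemma~\ref{lem:ystar}, so $d\geq19$ throughout.

\emph{Shape of $\Sigma$.} The condition $y\geq0$ is equivalent to $q\geq\omega$.
It forces $d\,q>2$, since $(1-2/d)^d>0.12>2/d$. Put $k=K/2-1$. By
Eqs.~(\ref{eq:sp}) and (\ref{eq:ab}),
\[
\rho=\frac{q(1+k\omega)}{1+q-\omega},\qquad
\frac{{\rm d}\rho}{{\rm d}q}=\frac{1-\omega}{(1+q-\omega)^2}
\Bigl\{1-\theta-k[\theta(1+q)-\omega]\Bigr\}.
\]
Let $n=d\,q/(1-\omega)>2$. The derivative of $\theta(1+q)-\omega$ with respect to
$\log t$ is
\[
\theta\,[(1+q)(1-n)+(1-q)(1+q-\omega)]<\theta(1+q)(2-n)<0 .
\]
The expression in braces is therefore strictly increasing. So $\rho'$ changes
sign at most once, from negative to positive.

Now $\Sigma(0)=0$ and $\Sigma'=-y\rho'$. Equations (\ref{eq:prop}) and
(\ref{eq:Psi}) give $\Sigma\to(1-K/2)\log2<0$ as $y\to\infty$. Also
$(\phi/y)'=-\Sigma/y^2$. All assertions of the lemma thus follow once we show
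that $\Sigma(y_{II})>0$.

\emph{The value at $y_{II}$.} From now on $t=t_{II}$. Put
\[
x=d\,t,\qquad E=1+2t+d^{-2},\qquad \nu=(1-x^{-2})/E,\qquad v=\nu t .
\]
Then $y_{II}=2\log x$, $1/Z_v=1-v$ and $1/Z_e=1+tv$. Hence
\begin{equation}
\label{eq:SigmaII}
\Sigma(y_{II})=-\log(1-v)+\frac K2\log(1+tv)-\frac{(2t+Kd^{-2})\log x}E .
\end{equation}
For $d=19$, Eq.~(\ref{eq:yII}) gives $0.27428<t<0.27429$. On this interval the
three terms are $0.1867$, $0.4565$ and $-0.6427$, each to within $10^{-4}$. Their
sum is positive.

For $d\geq20$, treat $d$ as a real variable. We first show that $Kt^2<1.45$. With
$\tau=\sqrt{1.45/K}$, it suffices to check that
\[
d\log(1+\tau)-\log(1+d^2\tau)>0 .
\]
At $d=20$ the two logarithmic terms are $4.6661\ldots$ and $4.6644\ldots$. The
derivative of the left side in $d$ is at least $\tau/[2(1+\tau)]-2/d$. This is
positive, because $d\,\tau/(1+\tau)$ increases and exceeds $4.1$ at $d=20$. In
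particular, $t<0.2628$.

Next, $x$ increases with $d$. It is the positive zero of
$d\log(1+x/d)-\log(1+d\,x)$. At that zero the $x$-derivative is positive. The
$d$-derivative is at most $t^2/2-x/(1+d\,x)$, which is negative since
$d\,t^2<1.45$ and $x>1$. The first row of Table~\ref{tab} therefore gives
$x\geq5.25$.

In Eq.~(\ref{eq:SigmaII}) use $-\log(1-v)\geq v+v^2/2+v^3/3$ and
$\log(1+tv)\geq tv-(tv)^2/2$. We obtain
\[
d\,E\,\Sigma(y_{II})\geq G_0(x)+\frac1d\Bigl\{(x^2-1)
\Bigl[\frac12+\nu\Bigl(\frac12+\frac v3-\frac{Kt^2}4\Bigr)\Bigr]-\log x\Bigr\},
\]
where
\[
G_0(x)=(x^2-1)\Bigl(\frac12+\frac1x\Bigr)-(2x+1)\log x .
\]
The bounds on $x$ and $t$ give $0.63\leq\nu\leq1$ and
$2v\geq0.9637-1.0025\,\nu$. So the square bracket is at least
$\frac12+\nu(0.298-0.168\,\nu)\geq0.62$. Therefore
\[
d\,E\,\Sigma(y_{II})\geq G_0(x)+\frac{G_1(x)}d,\qquad
G_1(x)=0.62(x^2-1)-\log x .
\]
Both $G_0$ and $G_1$ increase for $x\geq5.25$.

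In each row of Table~\ref{tab}, the third entry is smaller than the fourth. This
shows that $x\geq x_0$ throughout that range of $d$. The last two entries then
give $G_0(x)+G_1(x)/d>0$. \qed

\begin{table}[h]
\caption{\label{tab}Bounds used to show that $\Sigma(y_{II})>0$ for $d\geq20$.
Here $d_0$ is the smallest $d$ in the row. The last two columns are rounded
down.}
\begin{ruledtabular}
\begin{tabular}{cccccc}
$d$ & $x_0$ & $d_0\log(1+x_0/d_0)$ & $\log(1+d_0x_0)$ & $G_0(x_0)$ & $G_1(x_0)$\\
\hline
20       & 5.25 & 4.6619 & 4.6634 & $-0.729$ & 14.81\\
21       & 5.29 & 4.7180 & 4.7193 & $-0.698$ & 15.06\\
22       & 5.32 & 4.7647 & 4.7710 & $-0.673$ & 15.25\\
23--24   & 5.36 & 4.8182 & 4.8225 & $-0.640$ & 15.51\\
25--27   & 5.43 & 4.9138 & 4.9182 & $-0.579$ & 15.96\\
28--33   & 5.52 & 5.0383 & 5.0470 & $-0.495$ & 16.56\\
34--49   & 5.70 & 5.2697 & 5.2720 & $-0.313$ & 17.78\\
$\geq50$ & 6.00 & 5.6664 & 5.7071 & $0.040$  & 19.90\\
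\end{tabular}
\end{ruledtabular}
\end{table}

\end{document}
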